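# A SHORT CONVERGENCE PROOF FOR THE VALLEY FOLLOWING METHOD, WITH CORRECTED HYPOTHESES AND RATE

Claude

*Autonomous unpublished manuscript*

Quapp's convergence theorem for the tangent search concept (TASC) asserts that repeated corrector steps approach the valley floor like $\beta^m$, where $\beta=|\lambda_1|/\lambda_2<1$ is the ratio of the two lowest Hessian eigenvalues. As stated, the theorem is false: we give a polynomial which satisfies its hypotheses and whose iterates alternate between two points. We give a short, self-contained proof of a corrected theorem. Suppose that the inner Newton runs satisfy a Kantorovich condition with a common constant, that $|\lambda_1|\le\beta\lambda_2$ and $\|\nabla f\|\le\gamma\lambda_2$, and that the first eigenvector turns by at most $K$ per unit length. If $q=\beta+(1+\beta)\gamma K<1$ and the initial search direction is close enough to that eigenvector, the convergence is with $q^m$. For $K=0$ we obtain $\beta^m$ from every initial direction not orthogonal to the eigenvector. Examples attain the local form of our rate.

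*Keywords:* Gradient extremal; Newton trajectory; Path following; Inverse iteration

*Mathematics Subject Classifications 2020:* Primary 65K05; Secondary 65H20, 90C26

## 1. INTRODUCTION

A common model for the floor of a valley on a potential energy surface is the streambed gradient extremal [2,8]. On this curve the gradient is an eigenvector for the lowest eigenvalue of the Hessian; see [3] for a recent account of its geometry. Differentiating its equation brings in third derivatives, whereas Newton trajectories [4,14] can be followed with second derivatives. The tangent search concept (TASC) [13] therefore approaches the streambed through a succession of Newton trajectories, the tangent of each being the search direction of the next.

Theorem 4.4 of Quapp [12] states that this process converges with $\beta^m$, $\beta=|\lambda_1|/\lambda_2<1$, under Kantorovich conditions for the Newton steps and a bound on the predictor step. The sketch given there is the only earlier argument known to us. It expands the search directions in eigenvectors and treats separately the directions, the points, and the case $\lambda_1=0$. However, it leaves out the turning of the eigenvectors from one iterate to the next. This omission cannot be repaired: *the statement in [12] is false, and what we prove is a corrected statement.* When the first eigenvector does not turn, our theorem gives the full conclusion of [12]. Otherwise it needs a smallness condition, and the rate has one more term.

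The proof rests on one explicit tangent vector. It bounds both the new angle to the first eigenvector and the length of the Newton step, so that the iteration reduces to a scalar inequality. We need no expansion in an eigenbasis, no distinction of cases, and no quoted convergence theorem.

Two ingredients are classical. The contraction of the tangent of an angle is the usual estimate for inverse iteration [11], and its relevance to TASC is the idea of [12, Proposition 4.1]. The Newton steps are controlled by Kantorovich's majorant method, cf. [5–7]. It is also known from nonlinear eigenvector problems that the variation of the matrix enters the convergence factor [1,9]. Cycling of other eigenvector following methods was found in [10].

Section 2 deals with Newton trajectories and Section 3 with the streambed. Convergence is proved in Theorem 4.1. Section 5 contains the counterexample and shows that the new term in the rate is needed.

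## 2. NEWTON STEPS FOR THE PROJECTED GRADIENT

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be open and convex, and let $f$ be $C^2$ near $\overline\Omega$, with gradient $g$ and Hessian $H$. Norms are Euclidean norms and their operator norms. For $t\ne0$, let $P_t$ be the orthogonal projector onto $t^\perp$.

**Definition** The *Newton trajectory* with search direction $t$ is the set where $P_tg=0$. A *Newton run* for $t$ from $z_0$ is the iteration

$$z_{k+1}=z_k-(P_tH(z_k))^+P_tg(z_k).\tag{1}$$

Here $^+$ is the Moore–Penrose inverse. Thus the increment is the *shortest* solution $\Delta$ of $P_t(g(z_k)+H(z_k)\Delta)=0$, whenever a solution exists.

**Definition** Put $J=P_tH(z_0)$, and let $\alpha=\|J^+P_tg(z_0)\|$ be the length of the first increment. The run is *admissible*, with constant $\omega>0$, if $J$ has rank $n-1$, if

$$\|J^+P_t(H(y)-H(z))\|\le\omega\|y-z\|\qquad(y,z\in\Omega),\tag{2}$$

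if $\alpha\omega<1/2$, and if $\Omega$ contains the closed ball about $z_0$ of radius $\rho=(1-\sqrt{1-2\alpha\omega})/\omega$.

These are the conditions of [12, Proposition 4.2]. There the rank condition is imposed on all of $\Omega$, and (2) only in the directions of possible Newton increments. The next proof uses (2) only along the increments, so it covers that version too.

**PROPOSITION 2.1** *An admissible run converges to a point $z_*\in\Omega$ with $P_tg(z_*)=0$ and*

$$\|z_*-z_0\|\le\rho\le\alpha(1+2\omega\alpha).$$

*Proof* The number $\rho<1/\omega$ is the smaller zero of $p(s)=\alpha-s+\omega s^2/2$. Since $p(2\alpha)\le0$, we have $\rho\le2\alpha$, so $\rho=\alpha+\omega\rho^2/2\le\alpha(1+2\omega\alpha)$. By convexity, the scalar Newton iterates $s_0=0$, $s_{k+1}=s_k+p(s_k)/(1-\omega s_k)$ increase to $\rho$. They satisfy $p(s_{k+1})=\omega(s_{k+1}-s_k)^2/2$.

The matrix $J^+$ maps $t^\perp$ bijectively onto $V=(\ker J)^\perp$. So $G=J^+P_tg$ takes values in $V$, and $G'(z_0)$ is the identity on $V$. We claim that

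$$\|z_k-z_0\|\le s_k,\qquad\|G'(z_k)-G'(z_0)\|\le\omega s_k,\qquad\|G(z_k)\|\le p(s_k).$$

This is clear for $k=0$. If it holds for $k$, then $G'(z_k)|_V$ has an inverse of norm at most $1/(1-\omega s_k)$. Hence the increment $\Delta$, which is the shortest solution of $G(z_k)+G'(z_k)\Delta=0$, has $\|\Delta\|\le s_{k+1}-s_k$. By (2) and Taylor's formula,

$$\|G'(z_{k+1})-G'(z_k)\|\le\omega\|\Delta\|,\qquad\|G(z_{k+1})\|\le\omega\|\Delta\|^2/2,$$

which gives the claim for $k+1$. The increments have total length at most $\rho$, and $G(z_k)\to0$. ■

## 3. THE STREAMBED GRADIENT EXTREMAL

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H$, and assume $|\lambda_1|<\lambda_2$ on $\Omega$. The unit eigenvector $e(x)$ for $\lambda_1(x)$ is then unique up to sign. We write $\angle(u,v)\in[0,\pi/2]$ for the angle between the lines $\mathbb Ru$ and $\mathbb Rv$. It satisfies the triangle inequality.

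**Definition** The *streambed* is $\Gamma=\{x\in\overline\Omega:H(x)g(x)=\lambda_1(x)g(x)\}$.

We consider points at which

$$|\lambda_1|\le\beta\lambda_2,\qquad\|g\|\le\gamma\lambda_2,\tag{3}$$

with constants $0\le\beta<1$ and $\gamma\ge0$. We put $a=(1+\beta)\gamma$.

**PROPOSITION 3.1** *At a point satisfying* (3), *let $P_rg=0$ and $\phi=\angle(r,e)<\pi/2$. Then $\ker P_rH$ is a line $\mathbb Rt$, and*

$$\tan\angle(t,e)\le\beta\tan\phi,\qquad\|(P_tH)^+P_tg\|\le a\phi.\tag{4}$$

*Proof* Scale $r$ so that $r=e\cos\phi+w$ with $w\perp e$ and $\|w\|=\sin\phi$. Then $g=\sigma r$ with $|\sigma|=\|g\|$. The Hessian maps $e^\perp$ onto itself, with an inverse $B$ of norm $1/\lambda_2$. As $r\notin e^\perp$, the map $P_rH$ is injective on $e^\perp$, so its kernel is a line. This line is spanned by

$$t=e\cos\phi+\lambda_1Bw,\tag{5}$$

because $Ht=\lambda_1r$. Now $\|\lambda_1Bw\|\le\beta\sin\phi$ gives the first inequality.

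Moreover, $t-r$ lies in $e^\perp$ and has length at most $(1+\beta)\sin\phi$. So $\Delta=\sigma B(t-r)$ satisfies $g+H\Delta=\sigma t$ and $\|\Delta\|\le a\phi$. The shortest solution of $P_t(g+H\Delta)=0$ is no longer than this one. ■

## 4. REPEATED CORRECTOR STEPS (TASC)

### The Method

Let $x_0\in\Omega$ and a unit vector $r_0$ satisfy $P_{r_0}g(x_0)=0$. The corrector cycle number $m=0,1,\dots$ has two parts.

(i) **Tangent** Take a unit vector $r_{m+1}$ with $P_{r_m}H(x_m)r_{m+1}=0$.

(ii) **Newton run** Let $x_{m+1}$ be the limit of (1) for $t=r_{m+1}$ and $z_0=x_m$.

We measure the error by the angle $\phi_m=\angle(r_m,e(x_m))$.

In [12] the initial pair comes from a *predictor step* of length $s$ at a point $\bar x\in\Gamma$. Then $r_0=e(\bar x)$, and $x_0$ is the limit of the run for $r_0$ from $\bar x\pm sr_0$. Proposition 4.3 of [12] requires, for some $\omega_t$ and all $y,z$ on the predictor segment,

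$$\|(P_{r_0}H(z))^+P_{r_0}H(y)r_0\|\le\omega_ts,\qquad s^2\omega\omega_t\le1.\tag{6}$$

This serves to produce $x_0$. Our theorem does not depend on how the initial pair was obtained.

### The Convergence Theorem

We bound the turning of the first eigenvector by a constant $K\ge0$:

$$\angle(e(x_m),e(x_{m+1}))\le K\|x_{m+1}-x_m\|.\tag{7}$$

For $0\le\phi<\pi/2$ define

$$D(\phi)=a\phi(1+2\omega a\phi),\qquad F(\phi)=\arctan(\beta\tan\phi)+KD(\phi),$$

and put

$$q=F'(0)=\beta+(1+\beta)\gamma K.$$

**THEOREM 4.1** *Let the Newton runs of all cycles be admissible with the same $\omega$, and let* (3) *and* (7) *hold at the iterates. Suppose that*

$$\phi_0\le\bar\phi\quad\text{and}\quad F(\bar\phi)<\bar\phi\quad\text{for some }\bar\phi\in(0,\pi/2).\tag{8}$$

*Then $q<1$, the points $x_m$ converge to some $x_*\in\Gamma$, and*

$$\phi_m+\|x_m-x_*\|\le C\phi_0q^m,$$

*where $C$ depends only on $\beta,\gamma,K,\omega,\bar\phi$.*

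*If $q<1$, condition* (8) *holds for all sufficiently small $\phi_0$. If $K=0$, it holds for every $\phi_0<\pi/2$, and the convergence is with $\beta^m$.*

*Proof* As long as $\phi_m\le\bar\phi$, Propositions 3.1 and 2.1 give $\|x_{m+1}-x_m\|\le D(\phi_m)$. By (4) and (7),

$$\phi_{m+1}\le\angle(r_{m+1},e(x_m))+\angle(e(x_m),e(x_{m+1}))\le F(\phi_m).\tag{9}$$

The function $F$ is convex, since $D$ is convex and the first term has the nondecreasing derivative $\beta/(\cos^2\phi+\beta^2\sin^2\phi)$. Put $\theta=F(\bar\phi)/\bar\phi<1$. As $F(0)=0$, we have $q\le\theta$ and $F(\phi)\le\theta\phi$ on $[0,\bar\phi]$. So (9) holds for all $m$, and $\phi_m\le\theta^m\bar\phi$.

Choose $c\ge2\omega a$ with $\tan\phi\le\phi(1+c\phi)$ on $[0,\bar\phi]$. Then $F(\phi)\le q\phi(1+c\phi)$ there, and

$$\phi_m\le\phi_0q^m\prod_{j<m}(1+c\theta^j\bar\phi)\le\phi_0q^m\exp\frac{c\bar\phi}{1-\theta}.$$

Summing the step bounds $D(\phi_j)$ over $j\ge m$ gives the limit $x_*$ and its estimate. At $x_m$ we have $\|(H-\lambda_1I)g\|\le2\|H\|\,\|g\|\sin\phi_m$, so $x_*\in\Gamma$ by continuity.

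The last two assertions follow from $F'(0)=q$ and from $\arctan(\beta\tan\phi)<\phi$ on $(0,\pi/2)$. ■

*Note* Constants for (3) and (7) exist whenever $\Omega$ is bounded, $f$ is $C^3$ near $\overline\Omega$, and $|\lambda_1|<\lambda_2$ on $\overline\Omega$. Indeed, $e$ is then locally $C^1$, and one can take $K=\sup\|e'\|$. The essential addition to the hypotheses of [12] is thus (8).

*Note* In [12, Eqs. (38)–(41)], the components of $r_{m+1}$ are computed in the eigenbasis at $x_m$ and then reused as components in the eigenbasis at $x_{m+1}$. This amounts to dropping the second angle in (9), that is, to setting $K=0$.

### Starting Near the Streambed

For a start near $\Gamma$, admissibility can be proved as well. Suppose that $\angle(t,e)\le\pi/3$ at some point. Every $u\perp t$ then satisfies $\|Hu\|\ge\lambda_2\|P_eu\|\ge\lambda_2\|u\|/2$. Since $(P_tH)^T=HP_t$, it follows that

$$\operatorname{rank}P_tH=n-1,\qquad\|(P_tH)^+\|\le2/\lambda_2.\tag{10}$$

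**COROLLARY 4.2** *Let $f$ be $C^3$ near $\bar x\in\Gamma\cap\Omega$, and suppose that, at $\bar x$,*

$$\bar q:=\frac{|\lambda_1|}{\lambda_2}+\Big(1+\frac{|\lambda_1|}{\lambda_2}\Big)\frac{\|g\|\,\|e'\|}{\lambda_2}<q_1<1.\tag{11}$$

*If $\|x_0-\bar x\|$ and $\phi_0$ are small enough, all cycles are defined and admissible, and $x_m$ converges to a point of $\Gamma$ with error $O(q_1^m)$. This applies after every sufficiently short predictor step at $\bar x$.*

*Proof* Replace $\Omega$ by a ball about $\bar x$ of radius $2R$. Let $\beta,\gamma,K$ be the suprema of $|\lambda_1|/\lambda_2$, $\|g\|/\lambda_2$ and $\|e'\|$ on it. For small $R$ we have $q\le q_1$ and $\inf\lambda_2>0$, and $H$ has a Lipschitz constant $L>0$. Put $\omega=2L/\inf\lambda_2$. Choose $\bar\phi\in(0,\pi/3]$ so small that

$$\theta=F(\bar\phi)/\bar\phi<1,\qquad\omega a\bar\phi<1/2,\qquad D(\bar\phi)\le(1-\theta)R.$$

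Suppose that $\phi_m\le\theta^m\bar\phi$ and $\|x_m-\bar x\|<(2-\theta^m)R$, as we may for $m=0$. By (4) and (10), the next run satisfies the rank condition, (2), and $\alpha\omega<1/2$. Its radius is $\rho\le D(\phi_m)\le\theta^m(1-\theta)R$, so it is admissible. Together with (9), this gives both inequalities for $m+1$. Theorem 4.1 now applies.

For the run following a predictor step, (10) gives $\alpha\to0$ as $s\to0$. By Proposition 2.1, $x_0\to\bar x$ and hence $\phi_0\to0$. ■

At a stationary point, $\bar q=|\lambda_1|/\lambda_2$. Near such a point the factor claimed in [12] is therefore valid up to an arbitrarily small loss.

## 5. EXAMPLES: CYCLING AND SLOW CONVERGENCE

We work in the plane, with points $x=(\xi,\eta)$.

### A Cycle of Period Two

**PROPOSITION 5.1** *There are a disc $\Omega$ and a constant $\omega$ such that, for every sufficiently small $s>0$, some polynomial $f$ of degree at most five has the following properties.*

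(a) *On $\Omega$ we have $g\ne0$, $\lambda_2\ge1/2$ and $|\lambda_1|\le\frac35\lambda_2$.*

(b) *A predictor step of length $s$ at a point $\bar x\in\Gamma\cap\Omega$ satisfies* (6). *All the ensuing Newton runs are admissible with constant $\omega$, and their matrices $P_tH$ have rank one throughout $\Omega$.*

(c) *The resulting iterates $x_m$ alternate between two points outside $\Gamma$.*

*Hence Theorem* 4.4 *of* [12] *fails, even if its Newton conditions are imposed in every cycle.*

*Proof* **The cycle.** For small $\varepsilon\ge0$ let

$$f_\varepsilon=\xi+\frac{\eta^2}2-\frac1{4(1+\varepsilon^2)}\Big(\xi-\frac{\eta^2-\varepsilon^2}2\Big)^2.\tag{12}$$

Take $\varepsilon>0$, and consider the column vectors $p_\pm=(0,\pm\varepsilon)$, $v_\pm=(1,\pm\varepsilon)$ and $j=(0,1)$. The bracket in (12) vanishes at $p_\pm$, so

$$g(p_\pm)=v_\pm,\qquad H(p_\pm)=jj^T-\frac{v_\mp v_\mp^T}{2(1+\varepsilon^2)},\qquad H(p_\pm)v_\mp=-\tfrac12v_\pm.\tag{13}$$

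At $p_+$ the tangent line $\ker P_{v_+}H$ is therefore $\mathbb Rv_-$. It does not contain $v_+$, so $p_+\notin\Gamma$.

The Newton equation for $t=v_-$ at $p_+$ reads $(2\varepsilon+j^T\Delta)P_{v_-}j=0$. Its shortest solution is $\Delta=-2\varepsilon j$. This leads to $p_-$, where the run stops. The same holds with the signs exchanged, so the corrector alternates between $p_+$ and $p_-$.

**The predictor.** Fix $s>0$, and put $r_0=v_+/\|v_+\|$, $\bar x=p_+-sr_0$, $P=P_{r_0}$ and $Q=I-P$. Let $g,H$ denote the derivatives of $f_\varepsilon$ at $\bar x$. Let $u$ be the quadratic polynomial which at $\bar x$ has value $0$, gradient $-Pg$ and Hessian $-PHQ-QHP$. Let $k$ be the second order Taylor polynomial of $u/\xi^3$ at $\bar x$, and set

$$f=f_\varepsilon+\xi^3k.$$

The added term does not change (13). At $\bar x$, the gradient of $f$ is $Qg$ and its Hessian is $PHP+QHQ$. So $r_0$ is an eigenvector there, and it is parallel to the gradient. The predictor step lands on $p_+$, where the run for $r_0$ is constant. Thus $x_0=p_+$.

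As $\varepsilon\to0$ with $s$ fixed, $\bar x\to(-s,0)$ and $r_0\to(1,0)$. Since $f_0$ is even in $\eta$, both $Pg$ and $PHQ$ tend to zero. Hence the coefficients of $f$ tend to those of $f_0$.

**The hypotheses.** At the origin, $f_0$ has gradient $(1,0)$ and Hessian $\operatorname{diag}(-1/2,1)$. We can therefore fix a disc $\Omega$ about the origin and a constant $L>0$ with the following property. Every function close enough to $f_0$ in $C^3(\overline\Omega)$ satisfies (a), has an $L$-Lipschitz Hessian, and has $\angle(e,(1,0))\le\pi/6$ on $\Omega$.

Put $\omega=\omega_t=4L$. Take $s$ smaller than $1/\omega$ and than the radius of $\Omega$, and then take $\varepsilon$ small. We have $\angle(v_\pm,e)\le\pi/3$ on $\Omega$. In particular the eigenvector $r_0$ at $\bar x$ is $\pm e(\bar x)$, so $\bar x\in\Gamma$.

By (10), $P_{v_\pm}H$ has rank one and $\|(P_{v_\pm}H)^+\|\le4$ on $\Omega$. This gives (2). It also gives (6), because $PH(\bar x)r_0=0$. Finally, every run starts at $p_\pm$ and has $\alpha\le2\varepsilon$, so all runs are admissible for small $\varepsilon$. ■

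### The Rate Is Attained

**PROPOSITION 5.2** *Let $0\le b<1$, $\mu>0$ and $\mu\ge b$. On a small disc about $\bar x=(1,0)$ consider*

$$f=-\frac1dN^{d/2},\qquad N=\xi^2-\frac{\eta^2}\mu,\qquad d=1+\frac b\mu.$$

*The streambed is the axis $\eta=0$. At $\bar x$ we have $|\lambda_1|/\lambda_2=b$ and $\bar q=\mu$. Every corrector cycle within the disc multiplies the slope $\eta/\xi$ by $-\mu$.*

*Proof* We have

$$g=N^{d/2-1}(-\xi,\eta/\mu),\qquad f_{\xi\eta}=\frac{d-2}{\mu}\,\xi\eta N^{d/2-2}.$$

On the axis, $H=\mu^{-1}\xi^{d-2}\operatorname{diag}(-b,1)$, so the axis lies in $\Gamma$. Differentiating $He=\lambda_1e$ at $\bar x$ gives

$$\|e'\|=\frac{\|\nabla f_{\xi\eta}\|}{\lambda_2-\lambda_1}=\frac{2-d}{1+b}.$$

As $\|g\|/\lambda_2=\mu$ there, we get $\bar q=b+(2-d)\mu=\mu$.

By Euler's identity $H(x)x=(d-1)g(x)$, the tangent of the Newton trajectory through $x$ is parallel to $x$. Thus $g(x_{m+1})$ is parallel to $x_m$, which means

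$$\eta_{m+1}/\xi_{m+1}=-\mu\,\eta_m/\xi_m.$$

At a point of $\Gamma$ the tangent is also parallel to $g$, and this forces $\eta=0$. ■

For $\mu<1$, Corollary 4.2 shows that iterates starting off the axis and close to $\bar x$ converge. Their distance from $\Gamma$ is of exact order $\mu^m=\bar q^{\,m}$, however small $b$ is. For $\mu\ge1$, no such sequence converges while remaining in the disc, even if $b=0$.

So no smaller function of $|\lambda_1|/\lambda_2$ and $\|g\|\|e'\|/\lambda_2$ can replace $\bar q$ in (11). We do not claim that $\bar q<1$ is necessary for each individual surface.

## 6. CONCLUSION

A TASC cycle consists of a step of inverse iteration and a move of the base point. The vector (5) controls both. The first part reduces the angle to the lowest eigenvector, while the second turns that eigenvector, and inequality (9) adds the two effects. Under the hypotheses of Theorem 4.1, the resulting factor is $\beta+(1+\beta)\gamma K$. The second term is small near stationary points and where the eigenvector turns slowly. Elsewhere it can slow the corrector down or prevent its convergence.
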